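# Geodesic Conic Gromov-Wasserstein Distances: Classification and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein distance makes probability metric measure spaces into a geodesic space of nonnegative curvature. Séjourné, Vialard and Peyré extended this distance to arbitrary masses through a conic construction, which depends on a cost $\mathcal D$ on a two-dimensional cone. We determine when their construction is geodesic. We consider spaces of diameter at most $L\le\infty$, every exponent $1<q<\infty$, and a class of continuous homogeneous costs containing the standard ones. In this class, the construction gives a geodesic distance exactly when $L$ is finite and $\mathcal D([u,a],[v,b])$ is a positive multiple of $|a\,k(u)-b\,k(v)|$, where $k$ satisfies a convexity condition on $3\times3$ matrices. This excludes all the standard costs. If the cost also detects small distances at second order, exactly one profile remains: $k(u)=\cos(\pi u/2L)$. For $q=2$, the resulting distance has nonnegative Alexandrov curvature, its geodesics lie in spherical joins, and it recovers the balanced distance between bounded spaces as a limit. On spaces given by positive semi-definite kernels, such as Euclidean data with a Gaussian kernel of any bandwidth, the sublevel sets of the mass are compact and the bi-convex relaxation is tight.

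## 1 Introduction

A distance between datasets is most useful when it also says how to deform one into the other. Interpolation, averaging and gradient flows all rely on geodesics and on curvature bounds. Optimal transport provides both when masses differ on a fixed space, and also when spaces differ but masses agree. This paper asks how to obtain them when the space and the mass vary together.

**Metric measure spaces.** An mm-space $\mathcal X=(X,d_X,\mu)$ is a complete separable metric space with a finite Borel measure of full support. Its mass is $m(\mu)=\mu(X)$. We identify spaces related by a measure-preserving isometry. For $L\in(0,\infty]$, let $\mathbb X_L$ be the set of mm-spaces of diameter at most $L$, including the null space $0$.

Given two points at distance $\ell$ in a pseudo-metric space, a third point is *$t$-intermediate* if it lies at distance $t\ell$ from the first and $(1-t)\ell$ from the second. A distance is *geodesic* if any two points are joined by a curve on $[0,1]$ whose points at times $t,t'$ are at distance $|t-t'|\ell$.

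**Unbalanced transport and cones.** The Hellinger-Kantorovich (HK) distance [4, 12] compares measures of different masses on one space. It attaches a radius to each particle to encode its mass, and then solves a transport problem on the resulting cone. It is geodesic whenever the ground space is.

**The Gromov-Wasserstein distance and its conic extension.** For probability spaces, Mémoli [13] introduced
$$\mathrm{GW}(\mathcal X,\mathcal Y)^2=\min_\pi\iint|d_X(x,x')-d_Y(y,y')|^2\,d\pi\,d\pi,$$
where $\pi$ ranges over couplings. Sturm [17] proved that this distance is geodesic and nonnegatively curved. Séjourné, Vialard and Peyré [15] combined it with the cone construction. In their distance CGW, two particles $[x,r]$ and $[x',r']$ produce a point $[d_X(x,x'),rr']$ of the cone over the half-line. Such points are compared by a cost $\mathcal D$.

The product $rr'$ is the obstacle to geodesics. A geodesic must move every pair of particles along a shortest path for $\mathcal D$, while the radius of each pair remains the product of two individual radii. We show that this requirement almost completely determines $\mathcal D$.

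**Related works and contributions.** De Ponti and Mondino [7] built a geodesic distance between unbalanced mm-spaces by optimizing over embeddings in a common metric space. Their distance is not defined by pairwise distortions, and they note that the geodesic property of CGW had not been studied. Oliver, Hartman and Needham [14] gave a semi-coupling formulation of CGW, a balanced limit and robustness bounds. Metric properties of partial variants are studied in [1, 3], and recent solvers appear in [10]. To our knowledge, no static distortion distance between unbalanced mm-spaces was known to be geodesic with a curvature bound.

Our main result, Theorem 1, characterizes the geodesic conic distances among the costs of Definition 1, for $1<q<\infty$. The metric theorem of [15] asks that $\mathcal D$ be a distance on the cone. We find that geodesics require $\mathcal D$ to be degenerate, and that CGW can still separate spaces in that case. Theorem 2 shows that, among costs detecting small distances at second order, the solution is unique up to the units of length and cost. It compares the Gram kernels $rr'\cos d$ of spaces of diameter at most $\pi/2$. Theorem 3 describes all the geodesics and proves nonnegative curvature for $q=2$. Sections 2.3 and 3 treat the topology, balanced limit and computation of this distance.

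Comparing kernels or inner products is familiar in the balanced setting [6, 19]. We take the dilation and gluing arguments from [12, 15]. Once the cost has been identified, our proof of the curvature bound follows Sturm's.

## 2 Geodesic conic formulations

Fix $1<q<\infty$ and $L\in(0,\infty]$, and set $I=[0,L]\cap\mathbb R$.

### 2.1 Background on cone costs

The cone $\mathfrak C[X]$ is $X\times\mathbb R_+$ with $X\times\{0\}$ collapsed to an apex $\mathfrak o$. It carries the topology of the Euclidean cone distance [2, Chapter I.5], in which $[x_n,r_n]\to\mathfrak o$ exactly when $r_n\to0$. The cone over the null space is $\{\mathfrak o\}$.

**Definition 1 (Cone cost).** A *cone cost* is a continuous pseudo-distance $\mathcal D$ on $I\times\mathbb R_+$ with the following properties.

- **(H1)** $\mathcal D([u,\theta a],[v,\theta b])=\theta\,\mathcal D([u,a],[v,b])$ for $\theta\ge0$. In particular, $\mathcal D$ is defined on $\mathfrak C[I]$.
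- **(H2)** The function $\kappa(u)=\mathcal D([u,1],\mathfrak o)$ is bounded and locally absolutely continuous.
- **(H3)** $\mathcal D(\xi,\zeta)^q\le\mathcal D(\xi,\mathfrak o)^q+\mathcal D(\mathfrak o,\zeta)^q$.

Condition (H3) says that moving mass never costs more than destroying it and creating it again. The Gaussian-Hellinger, HK and partial transport costs of [15], the last with $q>1$, are cone costs once the radius is parametrized as the $q$-th root of the mass. For all three, $\kappa$ is constant.

A *plan* between $\mathcal X=(X,d_X,\mu)$ and $\mathcal Y=(Y,d_Y,\nu)$ is a finite measure $\alpha$ on $\mathfrak C[X]\times\mathfrak C[Y]$ such that
$$x_\sharp(r^q\alpha)=\mu,\qquad y_\sharp(s^q\alpha)=\nu,$$
where $\omega=([x,r],[y,s])$ denotes a generic point. Set $\xi_X(\omega,\omega')=[d_X(x,x'),rr']$ and $\xi_Y(\omega,\omega')=[d_Y(y,y'),ss']$. Following [15], but taking the $q$-th root, define
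$$\mathrm{CGW}_{\mathcal D}(\mathcal X,\mathcal Y)=\inf_\alpha\mathcal H(\alpha)^{1/q},\qquad\mathcal H(\alpha)=\iint\mathcal D(\xi_X,\xi_Y)^q\,d\alpha\,d\alpha.$$
This is always a pseudo-distance, and optimal plans exist (Appendix A).

### 2.2 Classification and geometry

**Definition 2 (Admissible profile).** Let $L<\infty$. A *profile* is a decreasing homeomorphism $k:[0,L]\to[0,1]$. It defines the cost
$$\mathcal D_k([u,a],[v,b])=|a\,k(u)-b\,k(v)|$$
and the closed cone of $3\times3$ matrices
$$K_k=\big\{(r_ir_j\,k(d_{ij}))_{i,j}:\ r_i\ge0,\ d\text{ a pseudo-distance on }\{1,2,3\}\text{ bounded by }L\big\}.$$
The profile is *admissible* if $K_k$ is convex.

**Theorem 1 (Classification).** *Let $1<q<\infty$ and let $\mathcal D$ be a cone cost. Then $\mathrm{CGW}_{\mathcal D}$ is a geodesic distance on $\mathbb X_L$ if and only if $L<\infty$ and $\mathcal D=c\,\mathcal D_k$ for some $c>0$ and some admissible profile $k$.*

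The cost $\mathcal D_k$ vanishes between $[u,1]$ and $[0,k(u)]$. Hence no cone cost that separates the points of $\mathfrak C[I]$ gives a geodesic distance.

Two-point spaces explain this degeneracy. Multiply one radius by $\theta$ and divide the other by $\theta$. The pair does not move in $\mathfrak C[I]$. Yet halfway along a geodesic, the two individual radii have a strictly larger product. The cost must therefore identify points with different radii. The proof of necessity, in Appendix C, extends this observation to the whole cone. Sufficiency is proved in Appendix B.

The next result, proved in Appendix D, solves the convexity condition for profiles that are not flat to second order at $0$.

**Theorem 2 (Rigidity of the cosine).**

1. *The profile $k(u)=\cos(\pi u/2L)$ is admissible.*
2. *It is the only admissible profile with $\limsup_{u\to0}(1-k(u))/u^2>0$.*
3. *This restriction is needed: for $L=\pi/2$, the profile $1-(2u-\sin2u)/\pi$ is also admissible.*

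Thus, among cone costs for which $\mathcal D([u,1],[0,1])$ is not $o(u^2)$, only the positive multiples of the cosine cost give geodesic distances.

To describe the geodesics, fix an admissible $k$ and a plan $\alpha$. Set $G_X=rr'k(d_X)$ and $G_Y=ss'k(d_Y)$, so that $\mathcal H(\alpha)^{1/q}=\|G_X-G_Y\|_{L^q(\alpha\otimes\alpha)}$. For $t\in[0,1]$, define
$$\rho_t^2=(1-t)r^2+ts^2,\qquad k\big(d_t(\omega,\omega')\big)=\frac{(1-t)G_X+tG_Y}{\rho_t(\omega)\rho_t(\omega')}.\tag{1}$$
We will see that $d_t$ is a pseudo-distance on $\operatorname{spt}\alpha\cap\{\rho_t>0\}$. Let $\mathcal X^\alpha_t$ be the completed metric quotient of this set, equipped with the image of $\rho_t^q\alpha$.

**Theorem 3 (Geodesics and curvature).** *Let $k$ be admissible and write $\mathsf d=\mathrm{CGW}_{\mathcal D_k}$. Then $\mathsf d$ is a distance on $\mathbb X_L$. The geodesics from $\mathcal X$ to $\mathcal Y$ are exactly the curves $(\mathcal X^\alpha_t)_t$ with $\alpha$ optimal, and they do not branch. If $q=2$, then for every such geodesic and every $\mathcal W\in\mathbb X_L$,*
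$$\mathsf d(\mathcal W,\mathcal X^\alpha_t)^2\ge(1-t)\,\mathsf d(\mathcal W,\mathcal X)^2+t\,\mathsf d(\mathcal W,\mathcal Y)^2-t(1-t)\,\mathsf d(\mathcal X,\mathcal Y)^2.\tag{2}$$
*That is, $(\mathbb X_L,\mathsf d)$ has nonnegative curvature in the sense of Alexandrov.*

### 2.3 The cosine Gromov-Wasserstein distance

In this subsection and in Section 3 we take $q=2$ and $L=\pi/2$. The distance singled out by Theorem 2 is
$$\mathrm{CosGW}(\mathcal X,\mathcal Y)^2=\min_\alpha\iint\big|rr'\cos d_X(x,x')-ss'\cos d_Y(y,y')\big|^2\,d\alpha\,d\alpha.$$
The HK cost is $|ae^{iu}-be^{iv}|$, and the cosine cost keeps only the real part of this difference. So CosGW is bounded above by the HK version of CGW.

Writing $(\cos\theta,\sin\theta)=(\sqrt{1-t}\,r,\sqrt t\,s)/\rho_t$, formula (1) becomes
$$\cos d_t=\cos\theta\cos\theta'\cos d_X+\sin\theta\sin\theta'\cos d_Y.$$
This is the distance of the spherical join $X*Y$ [2, Chapter I.5]. The join plays the role that $X\times Y$ has in Sturm's theory. The mass is affine along geodesics.

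An arbitrary mm-space can be placed in $\mathbb X_{\pi/2}$ without loss of information. As in [12], one replaces $d$ by the distance $\arccos(e^{-d^2/2\beta})$, for a bandwidth $\beta>0$. Geodesics are then taken in $\mathbb X_{\pi/2}$, and we do not claim that they stay in the image of this map.

The following three propositions are proved in Appendix E. Recall that $\mathcal X_n\to\mathcal X$ *Gromov-weakly* if, for every $N\ge1$, the image of $\mu_n^{\otimes N}$ under the distance matrix map converges weakly to that of $\mu^{\otimes N}$.

**Proposition 1 (Topology).** *In $\mathbb X_{\pi/2}$, one has $\mathcal X_n\to\mathcal X$ Gromov-weakly if and only if $\mathrm{CosGW}(\mathcal X_n,\mathcal X)\to0$ and $m(\mu_n)\to m(\mu)$.*

The balanced distance is recovered by adding one heavy point. Let $\mathcal X$ be a bounded probability mm-space, rescaled to have diameter at most $1/2$. Define $\mathcal X^M\in\mathbb X_{\pi/2}$ by giving $X$ the distance $\arccos(1-d_X)$ and adding a point $*$ of mass $M$ at distance $\pi/4$ from all the others.

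**Proposition 2 (Balanced limit).** *For probability mm-spaces of diameter at most $1/2$, one has $\mathrm{CosGW}(\mathcal X^M,\mathcal Y^M)\to\mathrm{GW}(\mathcal X,\mathcal Y)$ as $M\to\infty$.*

Call $\mathcal X\in\mathbb X_{\pi/2}$ *spherical* if the kernel $\cos d_X$ is positive semi-definite. The Gaussian transform above makes Euclidean data spherical, in every dimension and at every bandwidth.

**Proposition 3 (Compactness).** *For each $m<\infty$, the spherical spaces of mass at most $m$ form a compact set for* CosGW. *This set contains all geodesics between its elements.*

For example, take $n$ points of mass $1/n$ at mutual distance $u>0$. This sequence is Cauchy for GW but has no limit [13]. For CosGW it converges to a single point of mass $\cos u$, since constant radii give a plan of cost $(1-\cos u)^2/n$. This also shows that the mass condition in Proposition 1 cannot be dropped.

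## 3 Algorithms

### 3.1 Bi-convex relaxation and tightness

Let $\Sigma$ be the convex set of measures $\sigma=(x,y)_\sharp(rs\,\alpha)$ on $X\times Y$, where $\alpha$ ranges over plans. Set $\mathcal A(\sigma,\tau)=\iint\cos d_X\cos d_Y\,d\sigma\,d\tau$. Expanding the square gives
$$\mathrm{CosGW}(\mathcal X,\mathcal Y)^2=\iint\cos^2d_X\,d\mu\,d\mu+\iint\cos^2d_Y\,d\nu\,d\nu-2\max_{\sigma\in\Sigma}\mathcal A(\sigma,\sigma).$$
Konno's argument [11, 15] requires a sign condition on the quadratic form. For spherical spaces it holds automatically.

**Proposition 4 (Tightness).** *Let $\mathcal X,\mathcal Y$ be spherical. Then $\max_{\sigma,\tau\in\Sigma}\mathcal A(\sigma,\tau)=\max_{\sigma\in\Sigma}\mathcal A(\sigma,\sigma)$, and both members of a maximizing pair are optimal for* CosGW. *If $\sigma$ maximizes $\mathcal A(\cdot,\tau)$ for some $\tau\in\Sigma$, then $\mathcal A(\sigma,\sigma)\ge\mathcal A(\tau,\tau)$.*

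*Proof.* A product of positive semi-definite kernels is positive semi-definite. Hence $2\mathcal A(\sigma,\tau)\le\mathcal A(\sigma,\sigma)+\mathcal A(\tau,\tau)$, which gives all three claims. ∎

### 3.2 Alternate maximization

Each alternate step is an ordinary unbalanced transport problem, so the radii need not be discretized. This is an instance of the equivalence between conic and entropic formulations in [12]. Write $\mathrm{KL}(a|b)=\sum_i\big(a_i\log(a_i/b_i)-a_i+b_i\big)$.

**Proposition 5.** *Let $\mathcal X,\mathcal Y$ be finite, nonzero and of diameter less than $\pi/2$. For $0\ne\tau\in\Sigma$, set*
$$w_{ij}=\sum_{i',j'}\cos d_X(i,i')\cos d_Y(j,j')\,\tau_{i'j'}>0.$$
*Let $\pi\ge0$, with marginals $\pi_1,\pi_2$, minimize*
$$-2\sum_{i,j}\pi_{ij}\log w_{ij}+\mathrm{KL}(\pi_1|\mu)+\mathrm{KL}(\pi_2|\nu).$$
*Then $\sigma_{ij}=\pi_{ij}/w_{ij}$ maximizes $\mathcal A(\cdot,\tau)$ over $\Sigma$.*

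*Proof.* The marginals of $\pi$ are positive, because the entropy has slope $-\infty$ at zero. Put $f=\pi_1/\mu$ and $g=\pi_2/\nu$. Optimality gives $f_ig_j\ge w_{ij}^2$, with equality where $\pi_{ij}>0$. Every plan therefore satisfies
$$2\int w\,rs\,d\alpha\le\int(fr^2+gs^2)\,d\alpha=2m(\pi).$$
Equality holds for the plan with mass $\pi_{ij}$ at $([i,f_i^{-1/2}],[j,g_j^{-1/2}])$, and this plan induces $\sigma$. ∎

After entropic regularization, this step can be solved by unbalanced Sinkhorn iterations [5]. The outer problem is non-convex, and we do not claim that the scheme reaches a global optimum.

## 4 Conclusion and perspectives

Within the costs of Definition 1, requiring geodesics forces the conic construction to compare scalar kernels. Requiring also second-order sensitivity to small distances leaves only the cosine. For $q=2$, this gives a nonnegatively curved geometry on mm-spaces of bounded diameter and arbitrary mass.

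We have not treated $q=1$, nor listed all admissible profiles with $1-k(u)=o(u^2)$. Gradient flows in this geometry and its numerical evaluation are natural next steps.

## A Background on conic plans

This appendix uses only that $\mathcal D$ is a continuous pseudo-distance satisfying (H1), with $\kappa$ bounded. It therefore applies to every $\mathcal D_k$. These assumptions make $\mathcal D(\xi_X,\xi_Y)$ continuous in $(\omega,\omega')$, including at the apices.

For a positive $w\in L^q(\alpha)$, the *dilation* of $\alpha$ by $w$ is the image of $w^q\alpha$ under division of both radii by $w$. By (H1), it is a plan with the same cost. Adding or removing mass at $(\mathfrak o,\mathfrak o)$ also has no effect. Removing that mass and dilating by $(r^q+s^q)^{1/q}$ gives the *normalization* of $\alpha$. It is carried by $\{r^q+s^q=1\}$ and has mass $m(\mu)+m(\nu)$.

**Lemma 1 (Existence and gluing).** *Optimal plans exist. Given plans $\alpha_i$ between $\mathcal Z$ and $\mathcal X_i$, for $1\le i\le N$, there is a finite measure $\gamma$ on $\mathfrak C[Z]\times\prod_i\mathfrak C[X_i]$ whose projection on each $\mathfrak C[Z]\times\mathfrak C[X_i]$ is a plan of cost $\mathcal H(\alpha_i)$.*

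*Proof.* For $j\ge1$, choose compact sets $F_j\subset X$ with $\mu(X\setminus F_j)\le\varepsilon2^{-j-jq}$. The set
$$\{\mathfrak o\}\cup\bigcup_j\{[x,r]:x\in F_j,\ 2^{-j}\le r\le2^{1-j}\}$$
is compact. Its complement has mass at most $\varepsilon$ under the first marginal of any normalized plan. The same construction works for $Y$. Normalized plans thus form a tight, weakly closed set, on which $\mathcal H$ is continuous. This gives existence.

For gluing, add a unit mass at $(\mathfrak o,\mathfrak o)$ to each $\alpha_i$, and let $\rho$ be the radius in $\mathfrak C[Z]$. Dilate by $\rho$ on $\{\rho>0\}$ and by the constant $\alpha_i(\{\rho=0\})^{-1/q}$ elsewhere. All the plans now have the same marginal on $\mathfrak C[Z]$, namely $\delta_{\mathfrak o}$ plus the measure of $\mathcal Z$ placed at radius $1$. Glue them by disintegration over this marginal. ∎

Every projection of $\gamma$ on two factors is a plan. Minkowski's inequality then gives the triangle inequality for $\mathrm{CGW}_{\mathcal D}$. We will need its equality case.

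**Lemma 2 (Intermediate spaces).** *Let $\mathcal Z$ be $t$-intermediate between $\mathcal X$ and $\mathcal Y$, with $0<t<1$. Let $\gamma$ glue optimal plans from $\mathcal Z$ to $\mathcal X$ and to $\mathcal Y$. Then the projection of $\gamma$ on $\mathfrak C[X]\times\mathfrak C[Y]$ is optimal. Moreover, for all $\omega,\omega'\in\operatorname{spt}\gamma$, including $\omega=\omega'$, the point $\xi_Z$ is $t$-intermediate between $\xi_X$ and $\xi_Y$ for $\mathcal D$.*

*Proof.* Put $f=\mathcal D(\xi_X,\xi_Z)$, $g=\mathcal D(\xi_Z,\xi_Y)$, $h=\mathcal D(\xi_X,\xi_Y)$ and $\ell=\mathrm{CGW}_{\mathcal D}(\mathcal X,\mathcal Y)$. In $L^q(\gamma\otimes\gamma)$,
$$\ell\le\|h\|\le\|f+g\|\le\|f\|+\|g\|=t\ell+(1-t)\ell.$$
All these inequalities are equalities. Since $L^q$ is strictly convex, $f=th$ and $g=(1-t)h$ almost everywhere. By continuity, these identities hold on $\operatorname{spt}\gamma\times\operatorname{spt}\gamma$. ∎

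## B Geodesics and curvature

We prove Theorem 3, which contains the sufficiency part of Theorem 1.

**Definiteness.** Suppose $\mathsf d(\mathcal X,\mathcal Y)=0$ and let $\alpha$ be optimal. By continuity, $G_X=G_Y$ on $(\operatorname{spt}\alpha)^2$. On the diagonal this reads $r^2=s^2$. Since $k$ is injective, $d_X=d_Y$ for all pairs of support points with positive radii. Thus $(x,y)_\sharp(r^q\alpha)$ is a coupling of $\mu$ and $\nu$ with zero distortion. Such a coupling exists only between isomorphic mm-spaces [17, Lemma 1.10].

**Existence of geodesics.** For any three points of $\operatorname{spt}\alpha$, the matrices of $G_X$ and $G_Y$ lie in $K_k$. By convexity, so does the matrix of $G_t=(1-t)G_X+tG_Y$, whose diagonal is $\rho_t^2$. Hence (1) defines a continuous pseudo-distance bounded by $L$, and $\mathcal X^\alpha_t\in\mathbb X_L$. The endpoints of this curve are $\mathcal X$ and $\mathcal Y$.

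The image of $\alpha$ under $\omega\mapsto([\omega,\rho_t],[\omega,\rho_{t'}])$ is a plan between $\mathcal X^\alpha_t$ and $\mathcal X^\alpha_{t'}$. If $\alpha$ is optimal, then
$$\mathsf d(\mathcal X^\alpha_t,\mathcal X^\alpha_{t'})\le\|G_t-G_{t'}\|=|t-t'|\,\mathsf d(\mathcal X,\mathcal Y).$$
The triangle inequality forces equality.

**All geodesics.** Let $\mathcal Z$ be $t$-intermediate, with $0<t<1$. Lemma 2 gives
$$G_Z=(1-t)G_X+tG_Y\qquad\gamma\otimes\gamma\text{-a.e.}\tag{3}$$
Hence $\mathsf d(\mathcal Z,\mathcal X^\alpha_t)=0$, where $\alpha$ is the optimal plan obtained by projecting $\gamma$.

Suppose $\mathcal Z$ is also $t$-intermediate between $\mathcal X$ and $\mathcal Y'$. Glue optimal plans from $\mathcal Z$ to the three other spaces. Then (3) gives $G_Y=G_{Y'}$, so $\mathcal Y=\mathcal Y'$. Geodesics therefore do not branch.

Any geodesic shares its endpoints and its midpoint with some curve $\mathcal X^\alpha$, with $\alpha$ optimal. The preceding paragraph, applied from each endpoint, shows that the two curves coincide.

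**Curvature.** Let $q=2$ and $\mathcal Z=\mathcal X_t^\alpha$. Glue optimal plans from $\mathcal Z$ to $\mathcal X$, $\mathcal Y$ and $\mathcal W$. By (3),
$$\|G_W-G_Z\|^2=(1-t)\|G_W-G_X\|^2+t\|G_W-G_Y\|^2-t(1-t)\|G_X-G_Y\|^2.$$
The first and last norms equal the corresponding distances. The other two are at least the corresponding distances. This proves (2). ∎

## C Necessity in Theorem 1

Assume throughout that $\mathrm{CGW}_{\mathcal D}$ is a geodesic distance.

### C.1 Preliminary results

A point of mass one lies at distance $\kappa(0)$ from the null space. So $\kappa(0)>0$, and we rescale $\mathcal D$ to have $\kappa(0)=1$. We use two elementary facts:
$$\mathcal D([u,a],[v,b])\ge|a\kappa(u)-b\kappa(v)|,\tag{4}$$
$$\mathcal D([u,1],[v,1])=0\ \Longrightarrow\ u=v.\tag{5}$$
The first is the triangle inequality through $\mathfrak o$. For the second, compare two unit masses at distance $u$ with two unit masses at distance $v$, merging the points when the distance is zero.

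A *labelled space* is an mm-space on $\{1,\dots,N\}$. Its *radii* are $a_i=\mu_i^{1/q}>0$, and its matrix is $G^X_{ij}=a_ia_j\kappa(d_X(i,j))$. Between labelled spaces with radii $a_i$ and $b_i$, the *identity plan* is $\iota=\sum_i\delta_{([i,a_i],[i,b_i])}$.

**Lemma 3 (Plans near the identity).** *Let $\mathcal X_0$ be a labelled space with pairwise distinct masses. Let $\mathcal X_n,\mathcal Y_n$ be labelled spaces whose masses and distances converge to those of $\mathcal X_0$. Let $\alpha_n$ be normalized optimal plans between them.*

1. *The plans $\alpha_n$ converge to the normalized identity plan $\alpha_0$ of $\mathcal X_0$.*
2. *If the identity plans satisfy $\mathcal H(\iota_n)=\sum_{i,j}|G^{X_n}_{ij}-G^{Y_n}_{ij}|^q$, then $\alpha_n$ is the normalization of $\iota_n$ for all large $n$.*

*Proof.* View normalized plans as measures on the compact set
$$E=\{1,\dots,N\}^2\times\{(r,s)\in\mathbb R_+^2:r^q+s^q=1\},$$
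giving an apex the label of its partner. The integrands $c_n$ of $\mathcal H$ converge uniformly on $E^2$ to the integrand $c_0$ for $(\mathcal X_0,\mathcal X_0)$.

(1) We have $\mathcal H(\alpha_n)\le\mathcal H(\iota_n)\to0$. Any limit point is therefore a plan whose support satisfies $c_0=0$ for every pair. Diagonal pairs and (4) give $r=s$. Then (5) shows that the labels in the support form the graph of an isometry. This isometry preserves masses, so it is the identity.

(2) We first check that $\int c_0(\omega,\cdot)\,d\alpha_0(\omega)$ is positive at each point $(i,j,r,s)\in E$ with $i\ne j$. Otherwise, put $u=d_{X_0}(i,j)>0$. The atoms $i$ and $j$ of $\alpha_0$ give
$$\mathcal D([0,r],[u,s])=\mathcal D([u,r],[0,s])=0.$$
By (4), $r=\kappa(u)s$ and $s=\kappa(u)r$. Hence $r=s>0$, contradicting (5).

Write $\alpha_n=\sum_i\alpha^i+\alpha^{\rm off}$, where $\alpha^i$ is the part with labels $(i,i)$. Let $e$ be the mass of $\alpha^{\rm off}$, which tends to zero by (1). Compactness, part (1) and uniform convergence give a constant $c>0$ such that, for large $n$,
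$$\sum_i\iint c_n\,d\alpha^i\,d\alpha^{\rm off}\ge ce.$$

The numbers $A_i=\int r^q\,d\alpha^i$ and $B_i=\int s^q\,d\alpha^i$ are within $e$ of the $i$-th masses of $\mathcal X_n$ and $\mathcal Y_n$. Put $\kappa^X_{ij}=\kappa(d_{X_n}(i,j))$ and define $\kappa^Y_{ij}$ likewise. By (4) and the reverse triangle inequality,
$$\iint c_n\,d\alpha^i d\alpha^j\ge\big\|\kappa^X_{ij}\,r\otimes r-\kappa^Y_{ij}\,s\otimes s\big\|^q_{L^q(\alpha^i\otimes\alpha^j)}\ge\big|\kappa^X_{ij}(A_iA_j)^{1/q}-\kappa^Y_{ij}(B_iB_j)^{1/q}\big|^q.\tag{6}$$
The quantity inside the last absolute value is $G^{X_n}_{ij}-G^{Y_n}_{ij}+O(e)$, and it tends to zero. Since $q>1$, the derivative of $|\cdot|^q$ vanishes at zero. The last term in (6) is thus at least $|G^{X_n}_{ij}-G^{Y_n}_{ij}|^q-o(1)e$. Summing gives
$$\mathcal H(\alpha_n)\ge\mathcal H(\iota_n)+(c-o(1))e.$$

For large $n$, optimality forces $e=0$ and equality in (6). Taking $i=j$, strict convexity makes $r\otimes r$ and $s\otimes s$ proportional. So $r/s$ is constant under $\alpha^i$, and the marginal constraints determine its value. ∎

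We combine Lemmas 2 and 3 as follows. In case (2), take $n$ large and let $\mathcal Z$ be $t$-intermediate between $\mathcal X_n$ and $\mathcal Y_n$. For each $i$, the support of $\gamma$ contains a point with labels $(i,i)$ and radii proportional to $(a_i,b_i)$. By (H1), we may rescale its three radii by a common factor. We obtain points $[z_i,\rho_i]\in\mathfrak C[Z]$ such that, for all $i,j$,
$$[d_Z(z_i,z_j),\rho_i\rho_j]\ \text{ is }t\text{-intermediate between }\ [d_{X_n}(i,j),a_ia_j]\ \text{ and }\ [d_{Y_n}(i,j),b_ib_j].\tag{7}$$
Using only part (1), the same argument gives (7) with $a_i$ replaced by $1$ and $b_i$ replaced by some numbers tending to $1$.

We also need a local-to-global principle. A set $T\subset\mathbb R^N$ is *locally convex* if each of its points has a convex neighbourhood $B$ with $T\cap B$ convex. The Tietze-Nakajima theorem [18] states that a closed, connected, locally convex subset of $\mathbb R^N$ is convex.

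**Lemma 4.** *Let $U\subset\mathbb R^N$ be convex. If $T\subset U$ is connected, locally convex and closed in $U$, then $T$ is convex.*

*Proof.* The set $T$ is polygonally connected. It suffices to show that $[a,b]\cup[b,c]\subset T$ implies $[a,c]\subset T$. The intersection of $T$ with the triangle $abc\subset U$ is compact and locally convex. Its component containing $b$ is closed and locally convex, hence convex. This component contains $a$ and $c$. ∎

### C.2 The form of the cost

**Step 1: $\mathcal D([0,a],[0,b])=|a-b|$.** Apply Lemma 2 between the null space and a one-point space. Take a diagonal pair with $s>0$, and let $\rho$ be its intermediate radius. We get $\rho^2=ts^2$ and $\mathcal D([0,ts^2],[0,s^2])=(1-t)s^2$. Since $t\in(0,1)$ is arbitrary, the claim follows from (H1).

**Step 2: the cost is degenerate.** Fix $u\in I\setminus\{0\}$. Consider two-point spaces with distance $u$ and radii $(\theta,2/\theta)$ and $(1,2)$. The off-diagonal pairs cost nothing under the identity plan. By Step 1, Lemma 3(2) applies as $\theta\to1$.

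Use (7) with $t=1/2$. Its diagonal cases give $\rho_1^2=(\theta^2+1)/2$ and $\rho_2^2=2(1+\theta^{-2})$. Thus $\rho_1\rho_2=\theta+\theta^{-1}$. Its off-diagonal case gives some $u'\in I$ with
$$\mathcal D([u',\theta+\theta^{-1}],[u,2])=0.$$
Consequently, for every $\lambda>1$ close enough to $1$, there is $u'\in I$ such that
$$\mathcal D([u',\lambda],[u,1])=0,\qquad\kappa(u')=\kappa(u)/\lambda.\tag{8}$$

**Step 3: intervals collapse to rays.** On $P=\{\kappa>0\}$, write $u\sim v$ when
$$\mathcal D([u,1/\kappa(u)],[v,1/\kappa(v)])=0.$$
This is an equivalence relation whose classes are closed in $P$. By (5), $\kappa$ is injective on each class.

By (8), the image under $\kappa$ of the class of any $u>0$ contains an interval. Locally absolutely continuous functions map null sets to null sets, so this class has positive Lebesgue measure. There are therefore only countably many classes.

Sierpiński's theorem [16] states that a compact interval has no countable partition into two or more nonempty closed sets. Hence each component of $P$ lies in a single class. Finally, (5) shows that $\kappa$ has at most one zero.

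**Step 4: there is only one ray.** Suppose $\kappa(u_0)=0$ with $0<u_0<L$. On each side of $u_0$, the function $\kappa$ takes all small positive values. The two sides are therefore distinct classes. Modulo points at distance zero, the cone consists of two rays, each parametrized by the distance to $\mathfrak o$, which we call the height.

For $u<u_0<v$, the function
$$\delta(a,b)=\mathcal D([u,a/\kappa(u)],[v,b/\kappa(v)])$$
does not depend on $u,v$. It is continuous and homogeneous. By (4) and the distinctness of the classes, it vanishes only at $(0,0)$. Together with (H3), this gives
$$0<c:=\min_{(a,b)\ne0}\frac{\delta(a,b)}{a+b}\le2^{1/q-1}<1.$$
Fix a minimizer $(a,b)$. Both coordinates are positive, since $\delta(a,0)=a$ and $\delta(0,b)=b$.

Choose $u_n<u_0<v_n$ tending to $u_0$ with $\kappa(u_n)/\kappa(v_n)=a/b$. Consider two-point spaces with radii $(1,2)$ and distances $u_n$ and $v_n$. Apply the version of (7) given by Lemma 3(1). After rescaling, we obtain a midpoint between height $a$ on the first ray and height $b_n$ on the second, where $b_n\to b$.

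Let $w$ be the height of this midpoint and put $\ell_n=\delta(a,b_n)$. If the midpoint is on the first ray, then $|a-w|\le\ell_n/2$ by (4), and
$$\ell_n/2=\delta(w,b_n)\ge c(w+b_n)\ge c(a+b_n)-c\ell_n/2.$$
The same final inequality holds if it is on the second ray. Since $\ell_n\to c(a+b)$, we get $(1+c)c\ge2c$. This contradicts $0<c<1$.

So $[0,L)$ lies in a single class. Thus $\mathcal D([u,a],[0,a\kappa(u)])=0$ for $u<L$, and by continuity for all $u\in I$. Writing $k=\kappa$, Step 1 gives
$$\mathcal D([u,a],[v,b])=|a\,k(u)-b\,k(v)|.$$
By (5), the continuous function $k\ge0$ is injective, hence strictly monotone.

### C.3 Admissibility of the profile

Let $S$ be the set of matrices $G^X$ of labelled three-point spaces in $\mathbb X_L$. The radii and distances are continuous functions of the matrix:
$$a_i=\sqrt{G_{ii}},\qquad d_{ij}=k^{-1}\big(G_{ij}/\sqrt{G_{ii}G_{jj}}\big).\tag{9}$$

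**Step 5: $S$ is locally convex.** The linear maps $G\mapsto\Delta G\Delta$, with $\Delta$ positive diagonal, preserve $S$. We may thus work near a matrix $G^0\in S$ with distinct diagonal entries.

The hypothesis of Lemma 3(2) now always holds. So for $G^X,G^Y\in S$ in a small ball around $G^0$, relation (7) gives
$$(1-t)G^X_{ij}+tG^Y_{ij}=\rho_i\rho_j\,k(d_Z(z_i,z_j)).$$
This matrix is close to $G^0$, so the $\rho_i$ are positive and the $z_i$ are distinct. It therefore belongs to $S$.

**Step 6: $k$ is decreasing.** For a small $u>0$, take distances $(d_{12},d_{23},d_{13})=(u,u,2u)$. Average the matrices with radii $(1,1,1)$ and $(1,\theta,1)$. By Step 5, the average lies in $S$ when $\theta\ne1$ is close to $1$. Its distances satisfy
$$d_{13}=2u,\qquad k(d_{12})=k(d_{23})=\frac{1+\theta}{\sqrt{2+2\theta^2}}\,k(u)<k(u).$$
If $k$ were increasing, this would violate the triangle inequality.

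**Step 7: $L$ is finite.** Suppose $L=\infty$ and put $k_\infty=\lim_{u\to\infty}k(u)$. Let $U'$ be the convex set of symmetric matrices with unit diagonal and off-diagonal entries in $(k_\infty,1)$. The set $S\cap U'$ is locally convex, and it is closed in $U'$ by (9). It is connected, being a continuous image of the convex set of three-point metrics. By Lemma 4, it is convex.

For $u\ge1$, average its elements with distances $(u,1,u)$ and $(1,u,u)$. The triangle inequality gives
$$u\le2k^{-1}\Big(\frac{k(1)+k(u)}2\Big)\le2k^{-1}\Big(\frac{k(1)+k_\infty}2\Big)<\infty.$$
This fails for large $u$.

**Step 8: conclusion.** The set of symmetric matrices
$$U=\{G:\ G_{ii}>0,\ G_{ij}<\sqrt{G_{ii}G_{jj}}\ \text{ for }i\ne j\}$$
is convex, because the geometric mean is concave. Since $L<\infty$, the connected set $S$ is closed in $U$. Lemma 4 shows that $S$ is convex, and so is its closure $K_k$.

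The convex cone $K_k$ contains the three matrices $e_ie_i^\top$. It therefore contains the identity matrix, which means that $k$ takes the value $0$. Since $k\ge0$ is decreasing, $k(L)=0$. Thus $k$ is an admissible profile. ∎

## D Proof of Theorem 2

**Part 1.** Rescale to $L=\pi/2$. Three numbers in $[0,\pi/2]$ satisfy the triangle inequalities exactly when they are the pairwise angles of three unit vectors. So $K_{\cos}$ is the cone of positive semi-definite matrices with nonnegative entries, which is convex.

**Part 2.** Let $k$ be admissible. Put $g=\arccos k:[0,L]\to[0,\pi/2]$ and $h=g^{-1}$. We show that both functions are subadditive.

Taking $d=0$ shows that $K_k$ contains $rr^\top$ for every $r\in\mathbb R_+^3$. Adding two such matrices, it contains $(\cos(\theta_i-\theta_j))_{i,j}$ for all $\theta_i\in[0,\pi/2]$. The associated distances are $h(|\theta_i-\theta_j|)$. Hence $h$ is subadditive.

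Since $h$ is increasing, it follows that $h(\beta)\le\lceil\beta/\theta\rceil h(\theta)$ for $0<\theta\le\beta\le\pi/2$. Therefore
$$\lim_{\theta\to0}\frac{h(\theta)}\theta=\sup_{\theta>0}\frac{h(\theta)}\theta=:\Lambda\in(0,\infty].\tag{10}$$
In particular, $(1-k(u))/u^2\to1/(2\Lambda^2)$. The hypothesis on $k$ gives $\Lambda<\infty$.

Let $J$ be the all-ones matrix and let $G\in K_k$. For $\varepsilon>0$, the matrix $J+\varepsilon G$ lies in $K_k$. By (9), its distances satisfy
$$1-k(d^\varepsilon_{ij})=\tfrac\varepsilon2\,\delta_{ij}^2+O(\varepsilon^2),\qquad\delta_{ij}:=(G_{ii}+G_{jj}-2G_{ij})^{1/2}.$$
Thus $d^\varepsilon_{ij}/\sqrt\varepsilon\to\Lambda\delta_{ij}$. The numbers $\delta_{ij}$ therefore satisfy the triangle inequalities.

Now let $u,v>0$ with $u+v\le L$. Choose planar unit vectors $p_1,p_3$ at angle $g(u)+g(v)<\pi$. Let $p_2$ be the point of the segment $[p_1,p_3]$ at angle $g(u)$ from $p_1$. Take $G$ with radii $|p_i|$ and distances $(u,v,u+v)$. Then $\delta_{12}=|p_1-p_2|$ and $\delta_{23}=|p_2-p_3|$, so
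$$2-2\cos g(u+v)=\delta_{13}^2\le|p_1-p_3|^2=2-2\cos(g(u)+g(v)).$$
Hence $g$ is subadditive.

It follows that $g(u)\le ng(u/n)\to u/\Lambda$. Relation (10) gives the reverse inequality. So $g$ is linear, and $g(L)=\pi/2$ fixes its slope.

**Part 3.** The function $k(u)=1-(2u-\sin2u)/\pi$ satisfies $k'=-\frac4\pi\sin^2$. It is a diffeomorphism from $(0,\pi)$ to $(-1,1)$ and vanishes at $\pi/2$. As in Step 8, it suffices to show that $S$ is locally convex.

Inside $U$, the set $S$ is defined by the linear conditions $G_{ij}\ge0$ and three triangle inequalities. By symmetry, it is enough to treat $\Phi:=d_{12}+d_{23}-d_{13}\ge0$ near a point of $S$ where $\Phi=0$. There, $\{\Phi\ge0\}$ is the epigraph, in the variable $G_{13}$, of a smooth function. We show that the Hessian of this function is nonnegative.

Take a nearby point $G$ of $\{\Phi=0\}$. By diagonal scaling, assume its radii are $1$. Its distances are $(u,v,u+v)$ with $u,v\in(0,\pi/2)$. Every tangent direction is realized by a curve $G^\varepsilon\in\{\Phi=0\}$ with radii $e^{\varepsilon\tau_i}$ and distances $d_{12}=u+\varepsilon\eta_1$, $d_{23}=v+\varepsilon\eta_2$.

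Put $f_1=-k/k'$ and $f_2=k''/k'$. By (9), the differential of $d_{ij}$ at $G$ is
$$H\mapsto\frac{H_{ij}-k(d_{ij})(H_{ii}+H_{jj})/2}{k'(d_{ij})}.$$
If $d_{ij}$ varies at rate $\eta$, the value of this differential on $G^\varepsilon-G$ is
$$\varepsilon\eta+\tfrac{\varepsilon^2}2\big[f_1(d_{ij})(\tau_i-\tau_j)^2+f_2(d_{ij})\eta^2+2\eta(\tau_i+\tau_j)\big]+O(\varepsilon^3).$$
Set $p=(\tau_2-\tau_1,\tau_3-\tau_2)$ and
$$Q_f(p)=f(u)p_1^2+f(v)p_2^2-f(u+v)(p_1+p_2)^2.$$
Then $d\Phi(G)[G^\varepsilon-G]=\varepsilon^2B/2+O(\varepsilon^3)$, where
$$B=Q_{f_1}(p)+Q_{f_2}(\eta_1,\eta_2)+2(\eta_2p_1-\eta_1p_2).$$
It remains to prove $B\ge0$.

The addition formula for the cotangent shows that $Q_{\cot}$ is positive definite with determinant $1$. Hence $|\eta_2p_1-\eta_1p_2|^2\le Q_{\cot}(p)\,Q_{\cot}(\eta_1,\eta_2)$. For our profile,
$$f_2=2\cot,\qquad f_1=\tfrac12\cot+w,\qquad w(u)=\frac{\pi-2u}{4\sin^2u}.$$
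The arithmetic-geometric mean inequality now gives $B\ge Q_w(p)$.

If $u+v\ge\pi/2$, then $w(u+v)\le0$, so $Q_w\ge0$. Otherwise, note that $uw(u)$ decreases on $(0,\pi/2)$. Indeed, its logarithmic derivative is $1/u-1/(\pi/2-u)-2\cot u$. This is negative for $u\ge\pi/4$ by the first two terms, and for $u<\pi/4$ because $2u\cot u>1$. Therefore, by Cauchy-Schwarz,
$$Q_w(p)\ge(u+v)\,w(u+v)\Big(\frac{p_1^2}u+\frac{p_2^2}v-\frac{(p_1+p_2)^2}{u+v}\Big)\ge0.\qquad∎$$

## E Properties of the cosine distance

Norms and inner products are taken in $L^2(\alpha)$ or $L^2(\alpha\otimes\alpha)$, for the plan under consideration.

### E.1 Proof of Proposition 1

The case $\mathcal X=0$ follows from $\mathrm{CosGW}(\mathcal X_n,0)\le m(\mu_n)$. Assume $m(\mu)>0$.

Suppose first that the convergence is Gromov-weak. Taking $N=1$ shows that the masses converge. For probability spaces, Gromov-weak and Gromov-Prokhorov convergence are equivalent [9]. There are thus couplings $\pi_n$ of the normalized measures under which $d_{X_n}-d_X\to0$ in $\pi_n\otimes\pi_n$-probability. Lifting them with constant radii $\sqrt{m(\mu_n)}$ and $\sqrt{m(\mu)}$ gives plans whose costs tend to zero.

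Conversely, take optimal plans $\alpha_n$, with radius $r$ on $X_n$ and $s$ on $X$. Choose finitely many disjoint Borel sets $B_j\subset X$ of diameter at most $\varepsilon$ that cover all but $\varepsilon$ of the mass. Put $f_j=s\mathbf 1_{B_j}$. Since $G_{X_n}\le r\otimes r$ and $\|G_{X_n}-G_X\|\to0$,
$$\langle r,f_j\rangle^2\ge\langle G_{X_n},f_j\otimes f_j\rangle\ge\mu(B_j)^2\cos\varepsilon-o(1).$$
Take square roots, sum over $j$, and let $n\to\infty$ and then $\varepsilon\to0$. This gives $\liminf\langle r,s\rangle\ge m(\mu)$. Since the masses converge, $\|r-s\|\to0$.

Assign an arbitrary point of $X_n$ to the apex. Then
$$\|(s\otimes s)(\cos d_{X_n}-\cos d_X)\|\le\|G_{X_n}-G_X\|+\|r\otimes r-s\otimes s\|\to0.$$
So the difference of the two $N$-point distance matrices tends to zero in measure under $(s^2\alpha_n)^{\otimes N}$. This measure is within $o(1)$ of $(r^2\alpha_n)^{\otimes N}$ in total variation. Gromov-weak convergence follows. ∎

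### E.2 Proof of Proposition 2

The function $\arccos(1-d)$ is concave, increasing and at most $\pi/3$ on $[0,1/2]$. So $\mathcal X^M$ and $\mathcal Y^M$ belong to $\mathbb X_{\pi/2}$. Matching the two added points and using an optimal coupling elsewhere gives $\mathrm{CosGW}(\mathcal X^M,\mathcal Y^M)\le\mathrm{GW}(\mathcal X,\mathcal Y)\le1/2$.

For the lower bound, take an optimal plan $\alpha$. Put $r_X=r\mathbf 1_{x\in X}$ and $v=r\mathbf 1_{x=*}+r_X/\sqrt2$. Then
$$G_{X^M}=v\otimes v+R_X,\qquad R_X=(\tfrac12-d_X)\,r_X\otimes r_X,\qquad\|R_X\|\le\tfrac12.$$
Define $s_Y$, $w$ and $R_Y$ likewise. Since $\|v\|^2=\|w\|^2=M+\frac12$ and $\langle v,w\rangle\ge0$,
$$(M+\tfrac12)\|v-w\|^2\le\|v\otimes v-w\otimes w\|^2\le\tfrac94.$$
Thus $\|v-w\|\to0$.

View $R_X$ as an integral operator. The vector $R_Xv=R_Xr_X/\sqrt2$ stays bounded, and hence so does $R_Xw$. It follows that
$$\langle v\otimes v-w\otimes w,R_X\rangle=\langle v-w,R_X(v+w)\rangle\to0.$$
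The same holds for $R_Y$. Therefore $\mathcal H(\alpha)\ge\|R_X-R_Y\|^2-o(1)$.

Next,
$$\langle R_X,R_Y\rangle=\iint(\tfrac12-d_X)(\tfrac12-d_Y)\,d\sigma\,d\sigma,\qquad\sigma=(x,y)_\sharp(r_Xs_Y\alpha).$$
Where both $r_X$ and $s_Y$ are positive, $r_X-s_Y=\sqrt2(v-w)$. So $\sigma$ exceeds $\sigma'=(x,y)_\sharp(\min(r_X,s_Y)^2\alpha)$ by a mass of at most $\sqrt2\|v-w\|$.

The marginals of $\sigma'$ are dominated by $\mu$ and $\nu$, so $\sigma'\le\pi$ for some coupling $\pi$. The integrand above is nonnegative, and $\|R_X\|$ and $\|R_Y\|$ depend only on $\mathcal X$ and $\mathcal Y$. Hence
$$\|R_X-R_Y\|^2\ge\iint|d_X-d_Y|^2\,d\pi\,d\pi-o(1)\ge\mathrm{GW}(\mathcal X,\mathcal Y)^2-o(1).\qquad∎$$

### E.3 Proof of Proposition 3

Formula (1) preserves positive semi-definiteness and makes the mass affine in $t$. This proves the claim about geodesics. For compactness, we may rescale to $m=1$. The argument is in the spirit of the Dovbysh-Sudakov representation [8].

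Let $V$ be a random vector in the unit ball of $\ell^2$, and let $V'$ be an independent copy. If $\langle V,V'\rangle\ge0$ almost surely, then $V$ defines a spherical space $\mathcal X_V$ of mass at most $1$. Its measure is the law of $V/|V|$ weighted by $|V|^2$, and its distance is the angle. Every spherical space of mass at most $1$ arises in this way: take $V=\sqrt{m(\mu)}\,\varphi(x)$, where $\varphi$ is a feature map of $\cos d_X$ and $x$ has law $\mu/m(\mu)$. The null space corresponds to $V=0$.

Two such vectors on one probability space define a plan, so
$$\mathrm{CosGW}(\mathcal X_V,\mathcal X_W)^2\le\mathbb E\,|\langle V,V'\rangle-\langle W,W'\rangle|^2.\tag{11}$$
By diagonalizing the second moment operator, we may assume that the matrix $(\mathbb E V_iV_j)_{i,j}$ is diagonal with nonincreasing entries $\lambda_i$. Since $\sum_i\lambda_i\le1$,
$$\mathbb E\Big(\sum_{i>N}V_iV_i'\Big)^2=\sum_{i>N}\lambda_i^2\le\frac1N.\tag{12}$$

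Represent a sequence of spherical spaces by vectors $V^n$ in this form. The unit ball is compact and metrizable for coordinatewise convergence. By the theorems of Prokhorov and Skorokhod, a subsequence can be realized so that $V^n\to V$ coordinatewise almost surely.

By dominated convergence, the second moments of $V$ have the same diagonal form. So (12) also holds for $V$. Dominated convergence on the first $N$ coordinates, together with (12), gives $\langle V^n,V^{n\prime}\rangle\to\langle V,V'\rangle$ in $L^2$. In particular, $\langle V,V'\rangle\ge0$ almost surely. By (11), the subsequence converges to $\mathcal X_V$. ∎
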